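\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\last}{\mathrm{last}}

\title{Average-Case Information Complexity of Multiclass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which classes can be learned while revealing, for an average concept, only a
bounded number of bits about the sample? Nachum and Yehudayoff showed that every
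learnable binary class can. They derived this from a minimax principle, stated for
arbitrary labels, that trades knowledge of the input distribution for an average
over concepts. We determine exactly how far their theorem extends to multiclass
learning.

First, we give a class that is learnable by empirical risk minimization, and that
can be learned with $8$ bits of information when the input distribution is known.
Without this knowledge, every learner reveals an unbounded amount of information on
$99\%$ of the concepts. So learning does not imply compression even on average, and
the minimax principle fails for i.i.d.\ samples. Second, we prove that a class can
be compressed on average if and only if it is learnable in the transductive online
model. If its level-constrained Littlestone dimension is $\Lambda$, then a proper
learner achieves empirical error $\eps$ with $O(\Lambda^2\log(2\Lambda/\eps))$ bits
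from any $m\ge\Lambda/\eps$ examples, regardless of the number of labels. For
$m<(\Lambda-1)/\eps$, no bound of this kind exists.
\end{abstract}

\section{Introduction}

This paper answers the following question for classification with any set of labels:
\begin{center}
which learnable classes can be compressed on average?
\end{center}
Compression is measured by the mutual information $I(S;A(S))$ between a sample $S$
and the output of a learner $A$. When this quantity is small compared to the sample
size, the learner generalizes \citep{XR,BMNSY}. In the worst case the converse is
false, already for thresholds \citep{BMNSY,NSY,LM}. \citet{NY} recovered the
converse by averaging over the target concept (the notation is explained in
Section~\ref{sec:prelim}).

\begin{theorem}[\citealp{NY}]\label{thm:NY}
Let $\CC\subseteq\{0,1\}^{\cX}$ have VC-dimension $d$, where $\cX$ is finite. Let
$m\ge2$ and $0<\eps\le1$. Every prior $\cP$ on $\CC$ admits a proper learner $A$
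with empirical error at most $\eps$ that satisfies
$\E_{h\sim\cP}I(S_h;A(S_h))=O(d\log(2/\eps))$ for every input distribution.
\end{theorem}

Their proof has two steps. The first uses $\eps$-nets to build a learner that knows
the distribution of the inputs. The second removes this knowledge by the minimax
theorem. The second step allows arbitrary labels, and they propose the method as a
general recipe for classes that need not be binary. It is therefore natural to
expect that every learnable class can be compressed on average, or at least every
class that can be compressed under each known input distribution.

We show that both expectations are false.
\[
\text{\emph{learning $\not\Rightarrow$ compression (even on average)}}
\tag{Theorem~\ref{thm:prefix}}
\]
In the example, a concept is a string of bits, and the label of the point $j$
consists of the first $j$ bits. Every learner for this class, on some input
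distribution and for almost all concepts, memorizes one of its training points.

We then show that this example is essentially the only obstruction. In
\emph{transductive online learning}, the learner sees a sequence of points in
advance and predicts their labels one by one. A class is learnable in this model if
a sublinear number of mistakes can be guaranteed.
\[
\text{\emph{compression on average $\Leftrightarrow$ transductive online learning}}
\tag{Theorem~\ref{thm:char}}
\]
With two labels, transductive online learnability coincides with PAC learnability.
This coincidence is why Theorem~\ref{thm:NY} covers all learnable binary classes.

The positive direction needs a new learner, because the classes in question need not
have small nets. Ours discards a few examples whose labels are too surprising, and
samples from the posterior given the remaining ones. Its analysis rests on the
Loomis--Whitney inequality and does not use the minimax theorem.

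\subsection*{Related Work}

\subsubsection*{Information Complexity}

For binary classes and worst-case targets, learning with finite information is
equivalent to online learnability. \citet{LM} proved the lower bound for
thresholds, and \citet{PNG} proved the upper bound. Theorem~\ref{thm:char} is an
average-case counterpart of this equivalence for arbitrary labels. We know of no
earlier unbounded lower bound for a learnable class in the average-case model, and
of no earlier upper bound there that covers all online learnable classes with
infinitely many labels.

\citet{SZ} introduced a conditional version of mutual information, and \citet{HW}
showed that its evaluated variant can be made $O(d)$ for VC classes. These
quantities never exceed the sample size, so they do not detect the unbounded leakage
studied here.

\subsubsection*{Multiclass and Transductive Learning}

\citet{BCDMY} characterized multiclass PAC learnability. We borrow their idea of
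counting with the Natarajan dimension once each point has a short list of labels.
\citet{Pab} showed that multiclass learnability does not imply sample compression
of bounded size. That is a different phenomenon, since our example has a sample
compression scheme of size one.

\citet{HRSS} introduced the level-constrained Littlestone dimension and proved that
it characterizes transductive online learnability. Trees with more than two children
per node appear in list learning \citep{MSTY,HS}. Our example is essentially the
tree class that \citet{HMS} used to separate PAC learning from transductive online
learning. What is new is the analysis of its information complexity.

\subsubsection*{Techniques}

Our lower bound is a reduction from the interior point problem of \citet{BNSV},
followed by a Ramsey argument in the tradition of \citet{Bun}, \citet{ALMM} and
\citet{LM}. Posterior sampling, and its analysis through the prior mass of the
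version space, go back to \citet{HKS}.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Notation}

Logarithms are in base two, and $O(\cdot)$ hides only absolute constants. The domain
$\cX$ and the label set $\cY$ are arbitrary. Priors $\cP$ on a class
$\CC\subseteq\cY^{\cX}$ and random variables $X$ over $\cX$ have finite support. Our
upper bounds do not depend on the sizes of the supports. We write $S_h$ for a sample
$((x_i,h(x_i)))_{i\in[m]}$ whose points are independent copies of $X$. When $h$ is
random, it is independent of these points.

\subsubsection*{Learning Theory}

A \emph{learner} with sample size $m$ is a randomized map from samples that are
realizable by $\CC$ to functions $f:\cX\to\cY$. It is \emph{proper} if $f\in\CC$.
A \emph{mistake} is an index $i\in[m]$ for which $f(x_i)$ differs from the given
label, and the \emph{empirical error} is the fraction of such indices. A bound on
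the mistakes or the empirical error of a learner must hold with probability one on
every realizable sample. The \emph{true error} of $f$ is $\Pr[f(X)\ne h(X)]$.

\begin{definition}
Let $b\ge2$. A \emph{$b$-ary tree of depth $N$} in $\CC$ consists of points
$z_1,\dots,z_N$ and concepts $h_w\in\CC$, $w\in[b]^N$, with the following property.
If $w$ and $w'$ first differ in coordinate $j$, then $h_w$ and $h_{w'}$ agree on
$z_1,\dots,z_{j-1}$ and disagree on $z_j$. The \emph{level-constrained Littlestone
dimension} $\Lambda(\CC)$ is the supremum of the depths of binary trees in $\CC$.
\end{definition}

By \citet[Theorem~1]{HRSS}, the class $\CC$ is transductive online learnable exactly
when $\Lambda(\CC)<\infty$. For binary classes, $\Lambda$ is the VC-dimension.

The \emph{Natarajan dimension} of $\CC$ is the supremum of all $d$ for which there
are $d$ points, and two distinct labels for each of them, such that $\CC$ realizes
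all $2^d$ combinations. It is at most $\Lambda(\CC)$.

\begin{lemma}[\citealp{Nat,HL}]\label{lem:sauer}
Let $n,k\ge1$. A class on $n$ points that uses at most $k$ labels at each point and
has Natarajan dimension at most $d$ has size at most
$\sum_{i\le d}\binom ni\binom k2^i\le(nk^2)^d$.
\end{lemma}

\subsubsection*{Information Theory}

Let $(S,f)$ be a pair of random variables, and let $S'$ be a copy of $S$ that is
independent of $f$. We use the two standard variational bounds on mutual
information. If $f$ is discrete, then for every nonnegative $Q$ of total mass at
most one,
\begin{equation}\label{eq:upper}
I(S;f)\le\E\log\frac{\Pr[f\mid S]}{Q(f)} .
\end{equation}
For every bounded $\phi$, the Donsker--Varadhan inequality says that
$I(S;f)\ge\E\phi(S,f)-\log\E2^{\phi(S',f)}$. It has two consequences that we need.
If $\Pr[(S',f)\in E]\le p\le1$, then $\phi=\log(1/p)\cdot1_E$ gives
\begin{equation}\label{eq:event}
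I(S;f)\ge\Pr[(S,f)\in E]\,\log(1/p)-1 .
\end{equation}
Next, let $f=A(S_h)$ for a fixed $h$. On a fresh sample, a function with true error
$\gamma$ satisfies $\E2^{-\text{mistakes}}=(1-\gamma/2)^m\le2^{-m\gamma/2}$. So
$\phi=\frac m2\cdot\text{true error}-\text{mistakes}$ gives
\begin{equation}\label{eq:gen}
\E[\text{true error}]\le\frac2m\big(\E[\text{mistakes}]+I(S_h;A(S_h))\big).
\end{equation}
We also use the Loomis--Whitney inequality for product measures.

\begin{lemma}[\citealp{LW,Fin}]\label{lem:LW}
Let $F_1,\dots,F_s$ be nonnegative functions of $s\ge2$ independent random
variables, where $F_k$ does not depend on the $k$-th variable. Then
$\E\prod_kF_k^{1/(s-1)}\le\prod_k(\E F_k)^{1/(s-1)}$.
\end{lemma}

\subsubsection*{Average Complexity}

Following \citet{NY}, the \emph{average information complexity} of $A$ with respect
to $\cP$ is
\[
\sup_X\ \E_{h\sim\cP}\,I(S_h;A(S_h)).
\]
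The \emph{average true error} of $A$ is the supremum over $X$ of its expected true
error when $h\sim\cP$. The learner may depend on $\cP$, but not on $X$.

\section{Information Games with Many Labels}

The average information complexity is the payoff of the following game, which is the
game of \citet{NY} with a general label set and prior.

\subsubsection*{The Game}
\begin{itemize}
\item A class $\CC$, a prior $\cP$, a sample size $m$ and an error $\eps$ are public.
\item Learner chooses an algorithm $A$ with empirical error at most $\eps$.
\item Nature chooses the input distribution $X$.
\item Nature gains $\E_{h\sim\cP}I(S_h;A(S_h))$.
\end{itemize}

Our first result is that the order of play can change the gain from a constant to an
arbitrarily large number. The \emph{prefix class} on the domain $[n]$ is
\[
\CC_n=\{h_w:w\in\{0,1\}^n\},\qquad h_w(j)=(w_1,\dots,w_j).
\]
This class is very easy to learn. The example with the largest point determines the
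labels of all smaller points. Hence the Natarajan dimension is one, and every proper
consistent learner has expected true error at most $1/(m+1)$.

\begin{theorem}\label{thm:prefix}
Let $m\ge2$.
\begin{enumerate}
\item For every $n$ and every $X$ over $[n]$, there is a proper learner $A_X$ that
makes at most one mistake and satisfies $I(S_h;A_X(S_h))\le8$ for all $h\in\CC_n$.
\item For every $K$, the following holds when $n$ is large enough. For every learner
$A$ with empirical error less than one, proper or not, there is $X$ over $[n]$ such
that $I(S_h;A(S_h))\ge K$ for at least $99\%$ of the concepts $h\in\CC_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The minimax lemma of \citet[Lemma~3]{NY} assumes a low information learner for each
member of a \emph{convex} set of distributions on $\cX^m$. As they point out, the
i.i.d.\ distributions do not form such a set. Theorem~\ref{thm:prefix} shows that
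this is a real barrier. If the assumption is made only for i.i.d.\ distributions,
even for all of them, then no bound on the average information follows.
\end{remark}

The main result identifies the classes for which Nature's gain is bounded.

\begin{theorem}\label{thm:char}
For every class $\CC\subseteq\cY^{\cX}$, the following are equivalent.
\begin{enumerate}
\item $\Lambda(\CC)<\infty$.
\item For every $\eps>0$ there are $K$ and $m_0$ such that, for all $m\ge m_0$, every
prior admits a proper learner with empirical error at most $\eps$ and average
information complexity at most $K$.
\item There are $K$ and $m$ such that every prior admits a learner, proper or not,
with sample size $m$, average true error at most $1/3$, and average information
complexity at most $K$.
\end{enumerate}
\end{theorem}

The upper bound behind the theorem is quantitative.

\begin{theorem}\label{thm:upper}
Suppose that $\CC$ has Natarajan dimension at most $d$ and contains no $b$-ary tree
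of depth $r+1$. Let $a=d+r+1$, and let $\cP$ be a prior on $\CC$.
\begin{enumerate}
\item For every $m$, there is a proper learner that makes at most $r$ mistakes and
has average information complexity $O(K_m)$, where
\[
K_m=a\big(\log b+(r+1)\log(2m)\big).
\]
\item For every $0<\eps\le1$ and $m\ge r/\eps$, there is a proper learner with
empirical error at most $\eps$ and average information complexity $O(\kappa)$, where
\[
\kappa=a\big(\log b+(r+1)\log(2a/\eps)\big).
\]
\end{enumerate}
\end{theorem}

Taking $b=2$ and $d=r=\Lambda(\CC)\ge1$ gives $O(\Lambda^2\log(2\Lambda/\eps))$
bits. This applies to every online learnable class. It also applies to every linear
space of functions of finite dimension, over any field, because a binary tree of
depth $N$ yields $N$ linearly independent differences of concepts. With $k$ labels
one may instead take $r=0$ and $b=k+1$, which gives a consistent learner with
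$O(d\log(km))$ bits. For $k=2$ this recovers the bound of \citet{NY} for consistent
learners.

In general, consistency must be given up. The number of mistakes in
Theorem~\ref{thm:upper} is optimal up to an additive one.

\begin{proposition}\label{prop:mistakes}
For all $m\ge r\ge2$ and every $K$, there are a finite class $\CC$ with
$\Lambda(\CC)=r$ and an input distribution such that every learner that makes at
most $r-2$ mistakes satisfies $\E_hI(S_h;A(S_h))\ge K$ for a uniform $h\in\CC$.
\end{proposition}

Theorem~\ref{thm:prefix} and Proposition~\ref{prop:mistakes} are proved in
Section~\ref{sec:lower}. Section~\ref{sec:surprise} develops the tools for
Theorems~\ref{thm:upper} and~\ref{thm:char}, which are proved in
Section~\ref{sec:upper}.

\section{Learners That Memorize}\label{sec:lower}

Call a sequence of points $z_1,\dots,z_N$ \emph{$b$-unpredictable} under $\cP$ if,
for every $j$, no value of $h(z_j)$ has probability more than $1/b$ conditioned on
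$h(z_1),\dots,h(z_{j-1})$. For $b\ge2$ such points are distinct. The points of a
$b$-ary tree are $b$-unpredictable under the uniform prior on its concepts.

On such a sequence, a learner can hardly ever be right beyond its last training
point. So the place where it stops being right depends on the sample. We show that
this place can be forced to identify a training point.

\begin{lemma}\label{lem:mem}
For all $m\ge1$, $0<\delta<1$ and integers $M\ge3m^2/\delta$, there are $N$ and $b$
with the following property. Let $z_1,\dots,z_N$ be $b$-unpredictable under $\cP$,
and let $A$ be any learner with sample size $m$. Then there are a set $U$ of $M$
points and a map $\rho(f,h)\in U\cup\{\bot\}$ such that, for $X$ uniform on $U$,
$h\sim\cP$ and $f=A(S_h)$,
\[
\Pr\big[\,f\text{ agrees with }h\text{ somewhere on }U,\text{ and }
\rho(f,h)\notin\{x_1,\dots,x_m\}\big]\le\delta .
\]
Moreover, for every $h$,
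\begin{equation}\label{eq:mem}
I(S_h;A(S_h))\ge\Pr\big[\rho(f,h)\in\{x_1,\dots,x_m\}\,\big|\,h\big]\log(M/m)-1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\delta/(3m)$. By Ramsey's theorem, there is $N$ such that every coloring
of the $(m+2)$-subsets of $[N]$ with $(\lfloor1/\eta\rfloor+1)^{m+1}$ colors has a
monochromatic set of size $3M$. Let $b=\lceil3N/\delta\rceil$.

Let $\last(f,h)$ be the largest $j$ with $f(z_j)=h(z_j)$, or $0$ if there is none.
For an $m$-set $T\subseteq[N]$, let $p_T$ be the distribution of $\last(f,h)$ when
$h\sim\cP$ and $A$ receives the examples $(z_t,h(z_t))$, $t\in T$, in a uniformly
random order. If $j>\max T$, then $f$ is a function of $h(z_1),\dots,h(z_{j-1})$ and
of independent randomness, so $\Pr[f(z_j)=h(z_j)]\le1/b$. Thus
\begin{equation}\label{eq:beyond}
p_T\big((\max T,N]\big)\le N/b\le\delta/3 .
\end{equation}

Color a set $\{t_1<\dots<t_{m+2}\}$ by the $m+1$ integers
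\[
\big\lfloor p_{T_i}\big([t_i,t_{i+1})\big)/\eta\big\rfloor,\qquad i\in[m+1],
\]
where $T_i$ is the set with $t_i$ and $t_{i+1}$ removed. Let $H$ be a monochromatic
set of size $3M$, and let $(c_1,\dots,c_{m+1})$ be its color.

We claim that every $c_i$ is zero. Take $t_1<\dots<t_{m+3}$ in $H$, and obtain $T$
from them by removing $t_i,t_{i+1},t_{i+2}$. When any two of these three elements
are added to $T$, they occupy positions $i$ and $i+1$. So each of the intervals
$[t_i,t_{i+1})$, $[t_{i+1},t_{i+2})$ and $[t_i,t_{i+2})$ has $p_T$-mass in
$[c_i\eta,(c_i+1)\eta)$. The third interval is the disjoint union of the first two.
Hence $2c_i<c_i+1$, and $c_i=0$. It follows that for every $m$-set $T\subseteq H$,
\begin{equation}\label{eq:gap}
p_T\big([t,t')\big)<\eta\quad\text{if $t<t'$ are in $H\setminus T$ and no element of
$T$ lies between them.}
\end{equation}

Write $H=\{\alpha_1<u_1<\beta_1<\dots<\alpha_M<u_M<\beta_M\}$, and let
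$U=\{z_{u_1},\dots,z_{u_M}\}$. Set $\rho(f,h)=z_{u_k}$ if
$\last(f,h)\in[\alpha_k,\beta_k)$, and $\rho(f,h)=\bot$ if there is no such $k$.

The sample contains a repeated point with probability at most $m^2/M\le\delta/3$.
Otherwise, condition on its set of indices $T=\{u_{k_1}<\dots<u_{k_m}\}$. Then
$\last(f,h)$ has distribution $p_T$. If $f$ agrees with $h$ somewhere on $U$, then
$\last(f,h)\ge\alpha_1$. If in addition $\rho(f,h)$ is not a sample point, then
$\last(f,h)$ either exceeds $\max T$ or lies in one of the $m$ intervals
\[
[\alpha_1,\alpha_{k_1}),\quad[\beta_{k_1},\alpha_{k_2}),\quad\dots,\quad
[\beta_{k_{m-1}},\alpha_{k_m}).
\]
By \eqref{eq:beyond} and \eqref{eq:gap}, this has probability at most
$\delta/3+m\eta=2\delta/3$. This proves the first assertion.

Finally, for a fixed $h$, an independent sample contains $\rho(f,h)$ with
probability at most $m/M$. So \eqref{eq:mem} follows from \eqref{eq:event}.
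\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
We start with the second item. Apply Lemma~\ref{lem:mem} with $\delta=1/200$, and
with $M$ so large that also $\frac12\log(M/m)-1\ge K$. If
$n\ge N\lceil\log b\rceil$, then the points $z_j=j\lceil\log b\rceil$ are
$b$-unpredictable under the uniform prior on $\CC_n$. The learner is always right on
some training point, so its output always agrees with $h$ somewhere on $U$. By
Markov's inequality, the probability in \eqref{eq:mem} is at least $1/2$ for at
least $99\%$ of the concepts, as required.

For the first item, the learner cuts the string at a coarse quantile between its two
largest points. This is in the spirit of the distribution-dependent learners of
\citet{BMNSY}. Let $q:[0,1]\to[n]$ be a non-increasing map that sends the uniform
distribution to $X$. If the sample leaves the support of $X$, output any consistent
concept. Otherwise, draw $\xi_i$ uniformly from $q^{-1}(x_i)$ for each $i$. Let
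$\xi<\xi'$ be the two smallest of these numbers. Let $k\ge0$ be the least integer
for which $[\xi,\xi']$ contains a multiple of $2^{-k}/m$, and let $\theta$ be the
smallest such multiple. Output the concept given by the first $q(\theta)$ bits of
the target string, followed by zeros.

The learner knows these bits, since $q(\theta)\le q(\xi)=\max_ix_i$. It makes at
most one mistake, since $q(\theta)\ge q(\xi')\ge x_i$ for all but one index $i$.

Fix $h$. The output is then a function of $\theta$, and the $\xi_i$ are independent
and uniform in $[0,1]$. The spacing $\xi'-\xi$ has the same distribution as $\xi$,
so $\Pr[k>j]\le\Pr[\xi<2^{-j}/m]\le2^{-j}$ and $\E k\le2$. Also,
$\E\lfloor m\theta\rfloor\le m\,\E\xi'\le2$. A nonnegative integer variable with
mean at most $2$ has entropy less than $3$. Given $k$ and $\lfloor m\theta\rfloor$,
there are at most $2^k$ options for $\theta$. So the entropy of the output is at
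most $3+3+\E k\le8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mistakes}]
Let $q>rm$ be a prime. The class consists of the polynomials of degree less than $r$
over $\F_q$, extended by the label $0$ to an extra point $*$. Any labels on $r$
field elements are realized by exactly one concept, so $\Lambda(\CC)=r$. Let $X$ be
$*$ with probability $1/2$, and uniform in $\F_q$ otherwise.

Let $f=A(S_h)$ and $W=\{x\in\F_q:f(x)=h(x)\}$. With probability at least $2^{-m}$,
exactly $r-1$ of the $m$ sample points lie in $\F_q$. Condition on such a sample.
The learner is right on at least one of these points. The label of every other field
element is uniform and independent of $f$. So $\E|W|\le r$, and $|W|\le2r$ with
probability at least $1/2$.

Thus, with probability at least $2^{-m-1}$, the set $W$ has size at most $2r$ and
contains a sample point. For a fixed $h$ and an independent sample, the probability
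of this event is at most $rm/q$. By \eqref{eq:event},
$\E_hI(S_h;A(S_h))\ge2^{-m-1}\log(q/(rm))-1$, which exceeds $K$ when $q$ is large.
\end{proof}

\section{Surprising Examples}\label{sec:surprise}

In this section, fix a prior $\cP$ and points $x_1,\dots,x_m$, possibly with
repetitions. The only randomness is $h\sim\cP$. For $J\subseteq[m]$, let
\[
V_J=\{f\in\CC:f(x_i)=h(x_i)\text{ for all }i\in J\},\qquad g(J)=-\log\cP(V_J).
\]
For $J\subseteq T$, the probability of the observed labels on $T$, conditioned on
those on $J$, is $2^{-(g(T)-g(J))}$. For $B\ge1$, call an index $i$
\emph{$B$-surprising given $J$} if
\[
g(J\cup\{i\})-g(J)>\log B .
\]
Members of $J$ are never surprising given $J$.

The first lemma says that, in the absence of trees, long chains of surprises are
rare.

\begin{lemma}\label{lem:chain}
Suppose that $\CC$ contains no $b$-ary tree of depth $N$. Fix indices
$i_1,\dots,i_N$ and sets $J_t\supseteq\{i_1,\dots,i_{t-1}\}$. The probability that
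$i_t$ is $B$-surprising given $J_t$ for all $t\in[N]$ is at most $Nb/B$.
\end{lemma}

\begin{proof}
Call a sequence of $N$ labels \emph{rich} if some concept realizes it on
$x_{i_1},\dots,x_{i_N}$. Recursively, call a shorter sequence rich if it has at
least $b$ rich extensions by one label. The empty sequence is not rich, since
otherwise choosing $b$ rich extensions at each step would give a $b$-ary tree of
depth $N$.

The sequence $(h(x_{i_1}),\dots,h(x_{i_N}))$ is rich. So for some $t$ the following
event $E_t$ occurs: its prefix of length $t-1$ is not rich, and its prefix of length
$t$ is rich. Fix $t$ and condition on the labels on $J_t$. This fixes the prefix of
length $t-1$, so fewer than $b$ values of $h(x_{i_t})$ lead to $E_t$. A value that
makes $i_t$ surprising has conditional probability less than $1/B$. Hence the
probability that $E_t$ occurs and $i_t$ is surprising given $J_t$ is at most $b/B$.
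Sum over $t$.
\end{proof}

The second lemma says that labels that are unsurprising one at a time are not very
surprising together.

\begin{lemma}\label{lem:together}
Suppose that $\CC$ has Natarajan dimension at most $d$. Fix
$J\subseteq T\subseteq[m]$ and $v\ge0$. The probability that no $i\in T$ is
$B$-surprising given $J$, and yet
\[
g(T)-g(J)>d\log(mB^2)+v,
\]
is at most $2^{-v}$.
\end{lemma}

\begin{proof}
Condition on the labels on $J$. At each $i\in T$, at most $B$ labels are
unsurprising. By Lemma~\ref{lem:sauer}, the class realizes at most $(mB^2)^d$
labelings of $T$ that use only such labels. Each labeling that satisfies the
displayed inequality has conditional probability less than $2^{-v}(mB^2)^{-d}$.
\end{proof}

Together, the lemmas turn binary trees into trees of any arity. This is the sense in
which the prefix class is the only obstruction.

\begin{lemma}\label{lem:wide}
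If $\CC$ has finite Natarajan dimension and $\Lambda(\CC)=\infty$, then $\CC$
contains a $b$-ary tree of depth $N$ for all $b$ and $N$.
\end{lemma}

\begin{proof}
Let $d$ be the Natarajan dimension, and suppose that there is no $b$-ary tree of
depth $N$. For an integer $\ell$, let $m=N\ell$ and $B=3Nb\,\ell^N$. Choose $\ell$
so large that $\ell>d\log(mB^2)+\log(3N)$. Let $x_1,\dots,x_m$ be the points of a
binary tree of depth $m$, and let $\cP$ be uniform on its concepts. Then $g([j])=j$
for all $j$.

Apply Lemma~\ref{lem:together} with $J=[(t-1)\ell]$, $T=[t\ell]$ and $v=\log(3N)$,
for each $t\in[N]$. With probability at least $2/3$, every block
$[t\ell]\setminus[(t-1)\ell]$ contains an index that is $B$-surprising given
$[(t-1)\ell]$. On the other hand, there are $\ell^N$ ways to choose one index from
each block. So Lemma~\ref{lem:chain} bounds the same probability by
$\ell^NNb/B=1/3$, a contradiction.
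\end{proof}

\section{Learning Without Nets}\label{sec:upper}

Let $\CC$, $\cP$, $d$, $b$, $r$ and $a$ be as in Theorem~\ref{thm:upper}. Write
$\lambda=\log b+(r+1)\log(2m)$, so that $K_m=a\lambda$. The sets $V_J$, the numbers
$g(J)$ and the posteriors $\mu_J=\cP(\cdot\mid V_J)$ can all be computed from the
labeled sample.

A \emph{plan} is a pair $\pi=(T,J)$ with $J\subseteq T\subseteq[m]$, $|J|\le r$ and
$|T|\ge m-r$. The number of plans is $\Pi\le(m+1)^{2r}\le(2m)^{2r}$. The \emph{cost}
of a plan is
\[
c(\pi)=\big(g(T)-g(J)\big)+\sum_{i\in J}\big(g(T)-g(T\setminus\{i\})\big).
\]
Think of $T$ as split into the part $T\setminus J$ and the singletons of $J$. A plan
is cheap if the labels of each part are predictable from those of the other parts.

\subsubsection*{The Learner $A_m$}
\begin{itemize}
\item If $\cP(V_{[m]})=0$, output any concept that is consistent with the sample.
\item Otherwise, find a plan $(T,J)$ of minimum cost $c^*$, breaking ties by a fixed
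rule, and output $f\sim\mu_T$.
\end{itemize}
This learner is proper and makes at most $r$ mistakes. The first case does not occur
when $h$ is in the support of $\cP$. We show that $c^*$ is typically small, and then
that $c^*$ controls the information.

\begin{lemma}\label{lem:cheap}
For all points $x_1,\dots,x_m$ and all $u\ge0$,
$\ \Pr_{h\sim\cP}[c^*>3a(\lambda+u)]\le2\cdot2^{-u}$.
\end{lemma}

\begin{proof}
Let $B=2^{\lambda+u}=2^ub\,(2m)^{r+1}$. For every sequence $i_1,\dots,i_{r+1}$ of
distinct indices, apply Lemma~\ref{lem:chain} twice: with
$J_t=\{i_1,\dots,i_{t-1}\}$, and with $J_t=[m]\setminus\{i_t,\dots,i_{r+1}\}$. The
total probability of these events is at most $2m^{r+1}(r+1)b/B\le2^{-u}$. For every
plan, apply Lemma~\ref{lem:together} with $v=2\lambda+u$. Since
$\Pi\le2^{2\lambda}$, these events also have total probability at most $2^{-u}$.
Assume that none of the events occurs. We construct a cheap plan.

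Start with $T=[m]$. As long as some $i\in T$ is $B$-surprising given
$T\setminus\{i\}$, delete it from $T$. There are at most $r$ deletions. Indeed, the
first $r+1$ deleted indices, listed in reverse order, would form a chain of the
second kind.

Next, start with $J=\emptyset$. As long as some $i\in T$ is $B$-surprising given
$J$, add it to $J$. There are at most $r$ additions, since $r+1$ of them would form
a chain of the first kind.

So $(T,J)$ is a plan. Since the first process stopped,
$g(T)-g(T\setminus\{i\})\le\log B$ for every $i\in J$. Since the second process
stopped, no $i\in T$ is surprising given $J$, and hence
$g(T)-g(J)\le d\log(mB^2)+2\lambda+u$. Using $\log m\le\lambda$, the cost is at most
\[
(r+2d)(\lambda+u)+d\lambda+2\lambda+u\le3a(\lambda+u).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:density}
Fix $X$ and a concept $h$ in the support of $\cP$, and let $f=A_m(S_h)$. There is a
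distribution $Q$ on $\CC$, which depends on $h$ and $X$ but not on the sample, such
that $\iota=\log\frac{\Pr[f\mid S_h]}{Q(f)}$ satisfies
\[
\Pr[\iota>c^*+2a(\lambda+u)]\le2^{-u}\qquad\text{for all }u\ge0 .
\]
\end{lemma}

\begin{proof}
Let $s=r+2$. Fix a plan $\pi=(T,J)$, not necessarily the one that the learner
chooses. Partition $T$ into $s$ parts $R_1,\dots,R_s$: the set $T\setminus J$, the
singletons of $J$, and as many empty sets as needed. Then
$c(\pi)=\sum_k(g(T)-g(T\setminus R_k))$. Define the distribution
\[
Q_\pi=\frac1s\sum_{k=1}^s\E\,\mu_{T\setminus R_k},
\]
where the expectation is over the sample.

Let $\varphi\in\CC$. If $\varphi\in V_T$, then
$\mu_{T\setminus R_k}(\varphi)=\mu_T(\varphi)\,2^{-(g(T)-g(T\setminus R_k))}$.
Otherwise $\mu_T(\varphi)=0$. In both cases,
\[
\mu_T(\varphi)^s\,2^{-c(\pi)}\le\prod_{k=1}^s\mu_{T\setminus R_k}(\varphi).
\]
Since $h$ is fixed, the $s$ parts of the sample are independent. The $k$-th factor
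on the right does not depend on the $k$-th part. By Lemma~\ref{lem:LW} and the
inequality of arithmetic and geometric means,
\begin{equation}\label{eq:LW}
\E\Big[\big(\mu_T(\varphi)^s\,2^{-c(\pi)}\big)^{\frac1{s-1}}\Big]
\le\prod_{k=1}^s\big(\E\,\mu_{T\setminus R_k}(\varphi)\big)^{\frac1{s-1}}
\le Q_\pi(\varphi)^{\frac s{s-1}} .
\end{equation}

Let $Q$ be the average of $Q_\pi$ over all plans, so that $Q_\pi\le\Pi Q$. By
\eqref{eq:LW}, the posterior $\mu_T$ is almost surely supported in the support of
$Q$. Divide \eqref{eq:LW} by $(\Pi Q(\varphi))^{1/(s-1)}$ and sum over this support:
\[
\E\sum_\varphi\mu_T(\varphi)
\Big(\frac{\mu_T(\varphi)}{2^{c(\pi)}\,\Pi\,Q(\varphi)}\Big)^{\frac1{s-1}}
\le\sum_\varphi Q_\pi(\varphi)=1 .
\]
Now sum over all plans. The terms are nonnegative, so for each sample we may keep
only the term of the plan that the learner chooses. This gives
\[
\E\,2^{(\iota-c^*-\log\Pi)/(r+1)}\le\Pi .
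\]
By Markov's inequality, $\iota\le c^*+(r+2)\log\Pi+(r+1)u$ except with probability
$2^{-u}$. Finally, $r+1\le a$ and
$(r+2)\log\Pi\le2(r+1)^2\log(2m)\le2a\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $X$ and let $h\sim\cP$. The sample points are independent of $h$, so
Lemmas~\ref{lem:cheap} and~\ref{lem:density} both apply. They give
$\Pr[\iota>5a(\lambda+u)]\le3\cdot2^{-u}$ for all $u\ge0$. Since $\lambda\ge1$,
integrating this tail yields
\begin{equation}\label{eq:second}
\E\big[\max(\iota,0)^2\big]=O(K_m^2).
\end{equation}
By \eqref{eq:upper}, $\E_hI(S_h;A_m(S_h))\le\E\iota=O(K_m)$. This is the first item.

For the second item, let $n_j=\min(m,2^j\lceil\kappa/\eps\rceil)$ for
$j=0,1,\dots$, up to the first $j$ with $n_j=m$. Run $A_{n_j}$ on the first $n_j$
examples to get $f_j$. Let $\tau$ be the first $j$ for which $f_j$ has empirical
error at most $\eps$ on the whole sample, and output $f_\tau$. Such a $j$ exists,
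because the last run makes at most $r\le\eps m$ mistakes.

We first check that
\begin{equation}\label{eq:Kj}
K_{n_j}\le(j+4)\kappa .
\end{equation}
Let $y=\kappa/(a(r+1))$, so that $y\ge\log(2a/\eps)\ge1$. Then
\[
\log(2n_j)\le j+\log(4\kappa/\eps)\le j+\log(4a^2/\eps)+\log y\le(j+3)y .
\]
Hence $K_{n_j}\le a\log b+(j+3)\kappa$, which implies \eqref{eq:Kj}.

Next, we bound the tail of $\tau$. Suppose that $n_j<m$, so that
$n_j\ge2^j\kappa/\eps$. Given $h$, the examples after the first $n_j$ are
independent of $f_j$. By \eqref{eq:gen}, the first item and \eqref{eq:Kj}, the
expected empirical error of $f_j$ on the whole sample is at most
\[
\frac rm+\frac{2\big(r+O(K_{n_j})\big)}{n_j}=O\big(\eps\,(j+1)2^{-j}\big).
\]
By Markov's inequality, $\Pr[\tau>j]=O((j+1)2^{-j})$. It follows that
$\Pr[\tau=j]=O((j+1)2^{-j})$ for all $j$.

Let $Q_j$ and $\iota_j$ be given by Lemma~\ref{lem:density} for the $j$-th run. For
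each $h$, apply \eqref{eq:upper} to the pair $(\tau,f_\tau)$ with
$Q(j,\varphi)=2^{-j-1}Q_j(\varphi)$. Since
$\Pr[\tau=j,f_j=\varphi\mid S_h]\le\Pr[f_j=\varphi\mid S_h]$, we get
\[
\E_hI(S_h;f_\tau)\le\E[\tau+1+\iota_\tau]
\le O(1)+\sum_j\sqrt{\Pr[\tau=j]\cdot\E\big[\max(\iota_j,0)^2\big]} ,
\]
where the second step uses Cauchy--Schwarz. By \eqref{eq:second} and \eqref{eq:Kj},
the $j$-th term is $O((j+1)^{3/2}2^{-j/2}\kappa)$. So the total is $O(\kappa)$.
\end{proof}

\subsection*{The Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
$(1\Rightarrow2)$ Apply Theorem~\ref{thm:upper} with $b=2$ and $d=r=\Lambda(\CC)$.

$(2\Rightarrow3)$ Take $\eps=1/12$ and $m\ge\max(m_0,12K)$. By \eqref{eq:gen}, the
average true error is at most $2\eps+2K/m\le1/3$.

$(3\Rightarrow1)$ The Natarajan dimension is less than $4m$. Otherwise, let $X$ be
uniform on $4m$ points that witness the dimension, and let $\cP$ be uniform on
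$2^{4m}$ concepts that realize all the combinations. With probability at least
$3/4$, a test point is not in the sample, and then its label is uniform over two
values. So the average true error is at least $3/8>1/3$.

Suppose that $\Lambda(\CC)=\infty$. Take $N$ and $b$ from Lemma~\ref{lem:mem} with
$\delta=1/6$, and with $M$ so large that also $\frac12\log(M/m)-1>K$. By
Lemma~\ref{lem:wide}, the class contains a $b$-ary tree of depth $N$. Let $\cP$ be
uniform on its concepts, let $A$ be the learner promised for $\cP$, and let $U$ and
$\rho$ be given by Lemma~\ref{lem:mem}. The average true error is at most $1/3$, so
the output agrees with $h$ somewhere on $U$ with probability at least $2/3$. Hence
$\rho(f,h)$ is a sample point with probability at least $1/2$. Averaging
\eqref{eq:mem} over $h$ gives $\E_hI(S_h;A(S_h))>K$, a contradiction.
\end{proof}

\section{Discussion}

Averaging helps for thresholds because Nature cannot concentrate the input
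distribution near a target that it does not know. In the prefix class, the place
where the learner's knowledge ends is set by the sample points alone. One input
distribution is then hard for almost all concepts at once, and averaging does not
help. By Theorem~\ref{thm:char} and Lemma~\ref{lem:wide}, a learnable class fails to
compress on average only if it contains arbitrarily deep and wide trees of this
kind.

The characterization is exact, but the rates are not settled.
\begin{enumerate}
\item We do not know whether the dependence on $\Lambda$ must be quadratic. A bound
of $O(\Lambda\log(2/\eps))$ for $m\ge\Lambda/\eps$ would match
Theorem~\ref{thm:NY} on binary classes. For those, the second item of
Theorem~\ref{thm:upper} loses an additive $O(d\log d)$.
\item Because of Ramsey's theorem, our lower bound for the prefix class grows very
slowly with $n$. How fast can the average information grow with the number of
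labels, for classes of bounded sample complexity and a large fixed sample size?
\item We treated only the zero-one loss. Is there a scale-sensitive version of
Theorem~\ref{thm:char} for other losses?
\end{enumerate}

\small
\begin{thebibliography}{99}

\bibitem[Alon et~al.(2019)]{ALMM}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran.
Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[Bassily et~al.(2018)]{BMNSY}
R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff.
Learners that use little information. In \emph{ALT}, 2018.

\bibitem[Brukhim et~al.(2022)]{BCDMY}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff.
A characterization of multiclass learnability. In \emph{FOCS}, 2022.

\bibitem[Bun(2016)]{Bun}
M.~Bun. \emph{New Separations in the Complexity of Differential Privacy}.
PhD thesis, Harvard University, 2016.

\bibitem[Bun et~al.(2015)]{BNSV}
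M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan.
Differentially private release and learning of threshold functions.
In \emph{FOCS}, 2015.

\bibitem[Finner(1992)]{Fin}
H.~Finner. A generalization of H\"older's inequality and some probability
inequalities. \emph{Annals of Probability}, 20(4):1893--1901, 1992.

\bibitem[Hanneke et~al.(2023)]{HMS}
S.~Hanneke, S.~Moran, and J.~Shafer.
A trichotomy for transductive online learning. In \emph{NeurIPS}, 2023.
arXiv:2311.06428.

\bibitem[Hanneke et~al.(2024)]{HRSS}
S.~Hanneke, V.~Raman, A.~Shaeiri, and U.~Subedi.
Multiclass transductive online learning. In \emph{NeurIPS}, 2024. arXiv:2411.01634.

\bibitem[Hanneke and Shaeiri(2025)]{HS}
S.~Hanneke and A.~Shaeiri.
A trichotomy for list transductive online learning. In \emph{ICML}, 2025.

\bibitem[Hanneke and Wang(2026)]{HW}
S.~Hanneke and J.~Wang.
The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

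\bibitem[Haussler et~al.(1994)]{HKS}
D.~Haussler, M.~Kearns, and R.~Schapire.
Bounds on the sample complexity of Bayesian learning using information theory and
the VC dimension. \emph{Machine Learning}, 14(1):83--113, 1994.

\bibitem[Haussler and Long(1995)]{HL}
D.~Haussler and P.~Long. A generalization of Sauer's lemma.
\emph{Journal of Combinatorial Theory, Series A}, 71(2):219--240, 1995.

\bibitem[Livni and Moran(2020)]{LM}
R.~Livni and S.~Moran. A limitation of the PAC-Bayes framework.
In \emph{NeurIPS}, 2020. arXiv:2006.13508.

\bibitem[Loomis and Whitney(1949)]{LW}
L.~H. Loomis and H.~Whitney. An inequality related to the isoperimetric inequality.
\emph{Bulletin of the AMS}, 55:961--962, 1949.

\bibitem[Moran et~al.(2023)]{MSTY}
S.~Moran, O.~Sharon, I.~Tsubari, and S.~Yosebashvili.
List online classification. In \emph{COLT}, 2023. arXiv:2303.15383.

\bibitem[Nachum et~al.(2018)]{NSY}
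I.~Nachum, J.~Shafer, and A.~Yehudayoff.
A direct sum result for the information complexity of learning.
In \emph{COLT}, 2018.

\bibitem[Nachum and Yehudayoff(2019)]{NY}
I.~Nachum and A.~Yehudayoff. Average-case information complexity of learning.
In \emph{ALT}, 2019. arXiv:1811.09923.

\bibitem[Natarajan(1989)]{Nat}
B.~K. Natarajan. On learning sets and functions.
\emph{Machine Learning}, 4:67--97, 1989.

\bibitem[Pabbaraju(2024)]{Pab}
C.~Pabbaraju. Multiclass learnability does not imply sample compression.
In \emph{ALT}, 2024.

\bibitem[Pradeep et~al.(2022)]{PNG}
A.~Pradeep, I.~Nachum, and M.~Gastpar.
Finite Littlestone dimension implies finite information complexity.
In \emph{ISIT}, 2022. arXiv:2206.13257.

\bibitem[Steinke and Zakynthinou(2020)]{SZ}
T.~Steinke and L.~Zakynthinou.
Reasoning about generalization via conditional mutual information.
In \emph{COLT}, 2020.

\bibitem[Xu and Raginsky(2017)]{XR}
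A.~Xu and M.~Raginsky.
Information-theoretic analysis of generalization capability of learning algorithms.
In \emph{NeurIPS}, 2017.

\end{thebibliography}

\end{document}
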